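# The Straggler Threshold of R-FAST over Expander Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how slow a single node can be before the asynchronous gradient tracking method R-FAST loses its advantage over synchronization. In our model, one of $n$ nodes updates $m$ times less often than the others, $n$ is large, and the step size is constant. The weights are doubly stochastic, with fixed self-weights and a fixed spectral gap. Speed is measured by the time constant of the linear convergence, in rounds of the fast nodes. Let the local objectives be smooth, with a strongly convex sum of condition number $\kappa$. For $m\le cn$ and exact gradients, R-FAST attains a time constant $O(\kappa\log n+m)$. For $m\ge Cn$ and $\kappa\ge Cn$, every step size has a worst-case time constant $\Omega(m\kappa)$, even with identical quadratic objectives. This is the cost of waiting for the straggler at every step. For quadratic objectives, self-weights $1/2$ and vanishing link weights, the transition is located exactly, at $m=(3+o(1))n$. In contrast, R-FAST with exact gradients attains $O(\kappa(1+m/n)+m)$ for every $m$ over two star-shaped spanning trees in which the straggler is a leaf.

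## I. Introduction

Large learning problems are often shared among workers that communicate over a network and jointly solve

$$\min_{x\in\mathbb R^p}\ F(x)\triangleq\sum_{i=1}^n f_i(x),\tag{1}$$

where only worker $i$ can evaluate $f_i$. A synchronous method moves at the pace of its slowest worker. If one worker is $m$ times slower than the rest, the running time is multiplied by $m$.

R-FAST, due to Zhu, Tian, Huang, Xu and He [1], is designed to avoid this loss. It combines Push–Pull [2] with the robust gradient tracking of [3], and no node ever waits. In the experiments of [1], one straggler leaves its running time almost unchanged. The theory in [1] does not explain this observation. For one straggler, it guarantees only a convergence time exponential in $mn^2$. It also requires a step size $\gamma=O(1/(nC_L))$ when each $f_i$ has smoothness constant $C_L$.

In this paper, we ask how far these guarantees can be improved for one straggler. On well-connected networks the answer changes abruptly when $m$ reaches the order of $n$. Below, $\kappa=nC_L/\tau$, where $\tau$ is the strong convexity constant of $F$. The first three contributions concern large doubly stochastic expanders (Assumption 1).

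1) **A moderate straggler is absorbed.** For $m\le cn$, step sizes of order $1/(C_L\log n)$ are admissible, and they give a time constant $O(\kappa\log n+m)$. The logarithm disappears on the complete graph (Theorem 1).

2) **A slower straggler costs as much as synchronization.** For $m\ge Cn$, the restriction $\gamma=O(1/(nC_L))$ is necessary for stability on all $C_L$-smooth convex quadratics. If also $\kappa\ge Cn$, every constant step size has a worst-case time constant $\Omega(m\kappa)$. The examples involve no noise, data heterogeneity or packet loss (Theorem 2).

3) **The threshold is exactly $3n$.** For quadratic objectives, self-weights $1/2$ and sufficiently small link weights, the first behavior holds for $m\le(3-\varepsilon)n$ and the second for $m\ge(3+\varepsilon)n$ (Theorem 3).

4) **A spanning-tree design avoids the jump.** Over a star with the straggler as a leaf, the time constant is $O(\kappa(1+m/n)+m)$ for all $m$ (Theorem 4).

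The upper bounds assume exact gradients. The lower bounds also hold with additive zero-mean gradient noise. No convergence result of [1] is used in the proofs.

## II. Related Work

### A. On Stragglers

The closest works are [1] and the asynchronous tracking methods of Tian *et al.* [3], Zhang and You [4], and Kungurtsev *et al.* [5]. They prove convergence for small steps under worst-case bounds on delays and activation gaps. The evidence on stragglers is mainly experimental. It is favorable in [1], [4], whereas Zhou and Pu [6] report cases in which several asynchronous methods fail to beat a synchronous one.

For other algorithms, Koloskova *et al.* [7] and Even *et al.* [8] obtain rates governed by average or local delays. Tyurin and Richtárik [9] and Tyurin [10] prove time lower bounds for general stochastic methods with unequal worker speeds. These results do not describe the stability of R-FAST. By Theorem 4, the loss found here is not forced by the workers' speeds.

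### B. On Limits of Gradient Tracking

For synchronous updates, Liang *et al.* [11] establish linear speedup of Push–Pull, and Tian *et al.* [12] compute exact worst-case rates of tracking methods. Wang *et al.* [13] prove a lower bound for stochastic Push–Pull over time-varying digraphs. Alghunaim *et al.* [14] study how the noise-induced error depends on the spectrum of the weights. To our knowledge, no previous work identifies a threshold in the slowdown of a node.

Our tools are classical. The weighted small-gain argument follows [15], [3], the two-time-scale reduction follows singular perturbation theory [16], and Theorem 4 adapts the perturbed-gradient view of incremental aggregated gradient methods [17]. We also use Jury's stability test [18] and a polynomial inequality of Pólya [19].

## III. Preliminary

### A. Network Model

As in [1], the matrix $W$ mixes the models and $A$ mixes the gradient trackers. Fix $\delta\in(0,1/2]$.

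**Assumption 1 (Expander weights).** We have $W=wI+(1-w)W_0$ and $A=aI+(1-a)A_0$ with $w,a\in[\delta,1-\delta]$. The matrices $W_0,A_0$ are doubly stochastic with zero diagonal, and each is within spectral-norm distance $1-\delta$ of $\frac1n\mathbf 1\mathbf 1^\top$.

The graphs may be directed and may differ. Let $\omega$ be the largest off-diagonal entry of $W$ and $A$, and put

$$N=n-1,\qquad \Lambda=\log(3+n\omega).$$

Note that $\omega\ge\delta/N$. Examples include regular two-sided expanders of fixed degree with uniform weights. Another is the complete graph with $w=a=1/2$ and equal link weights, for which $\Lambda=O(1)$.

**Assumption 2 (Smoothness).** Each $\nabla f_i$ is $C_L$-Lipschitz. The $f_i$ need not be convex.

### B. The R-FAST Protocol

Time is divided into rounds $t=0,1,\dots$. Initially $z_i^0=\nabla f_i(x_i^0)$ and $v_i^0=\rho^0_{ij}=\tilde\rho^0_{ij}=0$. A node $i$ that is active in round $t$ performs one iteration of [1, Algorithm 1], using the latest messages from earlier rounds:

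$$\begin{aligned}
v_i^{t+1}&=x_i^t-\gamma z_i^t,\qquad x_i^{t+1}=w_{ii}v_i^{t+1}+\sum_{j\ne i}w_{ij}v_j^t,\\
z_i^{t+1/2}&=z_i^t+\sum_{j\ne i}(\rho_{ij}^t-\tilde\rho_{ij}^t)+\nabla f_i(x_i^{t+1})-\nabla f_i(x_i^t),\\
z_i^{t+1}&=a_{ii}z_i^{t+1/2},\qquad \rho_{ji}^{t+1}=\rho_{ji}^t+a_{ji}z_i^{t+1/2},\qquad \tilde\rho_{ij}^{t+1}=\rho_{ij}^t .
\end{aligned}\tag{2}$$

An inactive node keeps its variables. By induction,

$$z_i^t+\sum_{j\ne i}\rho_{ji}^t=\nabla f_i(x_i^t)+\sum_{j\ne i}\tilde\rho_{ij}^t.\tag{3}$$

## IV. R-FAST with a Straggler

The *fast nodes* $1,\dots,N$ are active in every round. The *straggler*, node $n$, is active in rounds $m-1,2m-1,\dots$. Its variables are therefore constant on each *period* $I_k=\{km,\dots,km+m-1\}$.

**Remark 1.** For $m=1$ this is the synchronous schedule of [1, Remark 2]. For every $m$ it satisfies [1, Assumption 3] with $T,D=O(mn)$. The straggler idles between iterations, as in the experiment of [4].

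**Definition 1.** The *time constant* $\mathcal T$ of a run is the infimum of all $\theta>0$ such that $\max_i|x_i^t-x^\star|=O(e^{-t/\theta})$. It is $\infty$ if there is no such $\theta$.

Gradient descent on $F$ with step size $1/(nC_L)$ has $\mathcal T\le\kappa$ if it takes one step per round. If it waits for the straggler, it has $\mathcal T\le m\kappa$.

**Running-sum form.** Under Assumption 1, put $\alpha=\gamma a$. Let $r_i^t$ be $\alpha$ times the sum of all half-step trackers that node $i$ has produced before round $t$. Then $\alpha\rho_{ji}^t=a_{ji}r_i^t$. By (3), an active node satisfies

$$r_i^{t+1}=\sum_j a_{ij}r_j^t+\alpha\nabla f_i(x_i^{t+1}),\qquad \gamma z_i^{t+1}=r_i^{t+1}-r_i^t.\tag{4}$$

**The mechanism.** The following informal calculation explains the constant $3$. Let $w=a=1/2$, and suppose the step size is large enough to hold the fast nodes near $x^\star=0$.

During period $k$, the straggler's last message $V_k$ pulls their average by $V_k/(2N)$ per round. Their trackers must cancel this pull. Part of these trackers flows to the straggler, where it accumulates for $m$ rounds. The straggler then applies the accumulated correction to its own model in a single step $J_{k+1}$. This gives

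$$J_{k+1}=\tfrac12J_k+\tfrac{m}{4N}V_k,\qquad V_{k+1}=\tfrac12V_k-J_k.\tag{5}$$

The eigenvalues of (5) are $(1\pm \mathrm i\sqrt{m/N})/2$, and they leave the unit disc at $m=3N$. The step size does not appear in (5). Reducing it therefore does not help until the fast nodes stop resisting the straggler.

## V. Convergence Analysis

Throughout, $|\cdot|$ is the Euclidean or Frobenius norm, $|\cdot|_1$ is the sum of the norms of the rows, and $\Delta s^t=s^t-s^{t-1}$. We set $\beta=\alpha C_L$ and $\iota=2-w$. The positive constants $c,C$ depend only on $\delta$, and also on $\varepsilon$ in Section V-D. They may change from line to line.

**Sketch of Proofs.**

i) We separate the fast nodes' averages from their disagreement, and bound all disagreement by the motion of the averages (Section V-A).

ii) For $m\le cn$, the average follows gradient descent with a small relative error (Section V-B).

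iii) For the lower bound, the map over one period converges to a $4\times4$ matrix. This matrix has an unstable mode for a suitable curvature and a slow mode for small curvature (Section V-C).

iv) For $m<3N$, we show that the reduced dynamics are stable at all relevant curvatures simultaneously (Section V-D).

### A. Reduced System

In Sections V-A to V-D, the symbols $x,v,r$ stack the variables of the fast nodes, and $g^t$ stacks their gradients $\nabla f_i(x_i^t)$. Their means are $\bar x,X,P$, respectively. With $\Pi=I-\mathbf 1\mathbf 1^\top/N$, their deviations are $\tilde x=\Pi x$, $\tilde v=\Pi v$ and $\tilde r=\Pi r$.

Let $V_k,Z_k,Q_k$ be the values of $v_n,x_n,r_n$ on $I_k$, and let $J_k=Q_k-Q_{k-1}$.

Let $\hat W,\hat A$ be the fast blocks of $W-wI$ and $A-aI$. Put $\tilde W=\Pi\hat W\Pi$ and $\tilde A=\Pi\hat A\Pi$. The links of the straggler are described by

$$\mathbf w=(w_{in})_{i\le N},\quad \mathbf w'=(w_{ni})_{i\le N},\quad \mathbf a=(a_{in})_{i\le N},\quad \mathbf a'=(a_{ni})_{i\le N}.$$

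Each of these vectors has norm at most $\sqrt\omega$. For $t\in I_k$, define

$$\begin{gathered}
d^t=X^{t+1}-X^t,\quad Y^t=X^t+d^t/\iota,\quad \xi^t=V_k-X^t,\quad \eta^t=Q_k-P^t,\\
\phi^t=(1-w)\xi^t-\mathbf w'^\top\tilde v^t,\qquad \psi^t=(1-a)\eta^t-\mathbf a'^\top\tilde r^t .
\end{gathered}$$

Averaging (2) and (4) over the fast nodes gives

$$\begin{aligned}
\bar x^{t+1}&=X^t+wd^t+\phi^t/N,\\
\Delta P^{t+1}&=(\psi^t+\alpha\mathbf 1^\top g^{t+1})/N,\\
\iota\,\Delta Y^{t+1}&=d^{t+1}+(1-w)d^t=\phi^t/N-\Delta P^{t+1}.
\end{aligned}\tag{6}$$

Projecting by $\Pi$ gives

$$\begin{aligned}
\tilde x^{t+1}&=w\tilde v^{t+1}+\tilde W\tilde v^t+\Pi\mathbf w\,\xi^t,\\
\tilde r^{t+1}&=(aI+\tilde A)\tilde r^t+\Pi\mathbf a\,\eta^t+\alpha\Pi g^{t+1},\\
\tilde v^{t+2}&=\tilde x^{t+1}-\Delta\tilde r^{t+1}.
\end{aligned}\tag{7}$$

For $k\ge1$, the straggler obeys

$$Z_k=wV_k+(1-w)V_{k-1}-\phi^{km-1},\quad J_k=\alpha\nabla f_n(Z_k)-\psi^{km-1},\quad V_{k+1}=Z_k-J_k.\tag{8}$$

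Put $y^t=\alpha\nabla f_n(x_n^t)-\psi^t$. This is $\alpha$ times the tracker mass held by, or waiting for, the straggler. Then

$$\Delta P^{t+1}=\frac{\alpha\nabla F(Y^t)-y^t}{N}+e^t,\qquad |e^t|\le\frac\beta N\Big(\sum_{i\le N}|x_i^{t+1}-Y^t|+|x_n^t-Y^t|\Big).\tag{9}$$

The impulse responses of (7) are described by

$$\begin{aligned}
&\pi_{-1}=0,\quad \pi_0=\Pi\mathbf w,\quad \pi_{j+1}=w\pi_j+\tilde W\pi_{j-1},&&\nu_j=\mathbf w'^\top\pi_j,\\
&\pi'_j=(aI+\tilde A^\top)^j\Pi\mathbf a',&&\nu_j'=\mathbf a^\top\pi_j'.
\end{aligned}$$

Set $\chi_W=1-w-\sum_j\nu_j$ and $\chi_A=1-a-\sum_j\nu_j'$.

**Lemma 1.** *Suppose Assumption 1 holds and $n\ge C$. With $\varrho=\sqrt{1-\delta^2}$,*

$$|\pi_j|\le C\sqrt\omega\,\varrho^j,\qquad |\pi_j|_1\le2,\qquad w+\sum_j|\nu_j|\le1-\delta^2/2 .$$

*In particular, $\chi_W\ge\delta^2/2$ and $\chi_W=1-w+O(\omega)$. The same holds for $\pi_j',\nu_j',a,\chi_A$.*

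*Proof.* See Appendix A. ∎

For $\lambda\in(0,1]$ and a horizon of $K$ periods, we use two norms:

$$\|s\|^2=\sum_{t<Km}\lambda^{-2t}|s^t|^2,\qquad [s]^2=\frac1N\sum_{k<K}\lambda^{-2km}\max_{t\in I_k}|s^t|^2 .$$

A sequence indexed by $k$ is treated as constant on $I_k$, and signals vanish at negative times. If $1-\lambda\le c/m$, the definitions and the Cauchy–Schwarz inequality give

$$[s]\le\frac{\|s\|}{\sqrt N},\qquad \frac{\|s\|}N\le C\sqrt{\frac mN}\,[s],\qquad \Big[\sum_{l=0}^{2m}|s^{\,\cdot-l}|\Big]\le C\sqrt{\frac mN}\,\|s\|.\tag{10}$$

A delay of $j$ rounds multiplies either norm by at most $C\lambda^{-j}$.

We write $S\lesssim S'$ if $S\le CS'+C_0$ for all $K$. Here $C_0$ may depend on the run and on $\lambda$, but not on $K$.

**Lemma 2.** *Suppose Assumptions 1–2 hold, $n\ge C$, $m\le3N$, $\beta\Lambda\le c$ and $1-\lambda\le c/(m+\Lambda)$. Let $\mathcal D=\|\Delta Y\|+\|\Delta P\|$.*

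*i) We have $\|d\|+[\phi]+[y]+[\tilde x]+[x_n-Y]\lesssim\mathcal D$ and $\|e\|\lesssim\beta\Lambda\mathcal D$.*

*ii) Each of the following residuals, for $t\in I_k$, satisfies $[\,\cdot\,]\lesssim(\sqrt\omega+\beta\Lambda)\mathcal D$:*

$$\begin{aligned}
&\phi^t-(1-w)(V_k-Y^t),&& y^t-aJ_k-(1-a)(P^t-P^{km}),\\
&Z_k-wV_k-(1-w)Y^{km},&& J_k-aJ_{k-1}-(1-a)(P^{km}-P^{km-m}).
\end{aligned}$$

*Proof.* See Appendix B. ∎

### B. Below the Threshold: The Straggler Is Absorbed

**Lemma 3.** *Let $F$ be $L$-smooth and bounded below. Let $Y^{t+1}=Y^t-\mu(\nabla F(Y^t)+q^t)$, where $\mu\le1/L$ and $\|q\|\le\frac12\|\nabla F(Y)\|+C_0$ for all $K$. Suppose either that $\lambda=1$, or that $F$ is $\tau$-strongly convex and $1-\lambda\le\mu\tau/8$. Then $\|\nabla F(Y)\|$ is bounded uniformly in $K$.*

*Proof.* Smoothness gives

$$F(Y^{t+1})\le F(Y^t)-\tfrac\mu2|\nabla F(Y^t)|^2+\tfrac\mu2|q^t|^2.$$

Multiply by $\lambda^{-2t}$ and sum to obtain

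$$\tfrac\mu4\|\nabla F(Y)\|^2\le F(Y^0)-F^\star+\mu C_0^2+(1-\lambda^2)\sum_{t<Km}\lambda^{-2t}\big(F(Y^t)-F^\star\big).$$

The last term vanishes if $\lambda=1$. Otherwise $F-F^\star\le|\nabla F|^2/(2\tau)$ bounds it by $\frac\mu8\|\nabla F(Y)\|^2$. ∎

**Theorem 1 (Absorption).** *Suppose Assumptions 1–2 hold, $1\le m\le cn$ and $\gamma\le c/(C_L\Lambda)$.*

*i) If $F$ is $\tau$-strongly convex, then $\mathcal T\le C\big(n/(\gamma\tau)+m\big)$. The largest of these step sizes gives $\mathcal T\le C(\kappa\Lambda+m)$.*

*ii) If $F$ is only bounded below, then $\sum_t\big(|\nabla F(\bar x^t)|^2+\sum_{i=1}^n|x_i^t-\bar x^t|^2\big)<\infty$.*

*Proof.* Take $1-\lambda=c\min\{1/m,\gamma\tau/n\}$ in case i) and $\lambda=1$ in case ii). Since $\gamma\tau/n\le\gamma C_L$, Lemma 2 applies.

By (6) and (9), $Y$ follows the recursion of Lemma 3 with

$$\mu=\frac{\alpha}{\iota N},\qquad \iota\mu\,q^t=e^t-\frac{\phi^t+y^t}{N}.$$

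Let $\epsilon_0=\sqrt{m/N}+\beta\Lambda$. Lemma 2 and (10) give

$$\mu\|q\|\lesssim\epsilon_0\mathcal D,\qquad \mathcal D\lesssim\mu\|\nabla F(Y)\|+\epsilon_0\mathcal D .$$

For small $c$, it follows that $\mathcal D\lesssim\mu\|\nabla F(Y)\|$ and that Lemma 3 applies. Thus $\|\nabla F(Y)\|$ and $\mathcal D$ are bounded uniformly in $K$. By Lemma 2 and (6), so is $\|x_i-Y\|$ for every $i$. This proves ii). Together with $|Y^t-x^\star|\le|\nabla F(Y^t)|/\tau$, it also proves i). ∎

### C. Above the Threshold: No Gain over Waiting

The lower bound uses the scalar instances

$$f_1(x)=\dots=f_n(x)=\tfrac h2x^2,\qquad x_1^0=\dots=x_n^0=1.\tag{11}$$

Put $G=N\alpha h$. On the time scale $t/N$, the fast nodes will be shown to follow

$$\iota\dot Y=\chi_W(V-Y)+u-GY,\qquad \dot u=\chi_A(GY-u).\tag{12}$$

For $G\ge0$, this system has negative trace and determinant $\chi_W\chi_A/\iota>0$. It therefore converges to $(V,GV)$.

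Fix $\ell\in(0,\infty]$. Given $\sigma=(Y,u,V,V')$, let $(Y_+,u_+)$ be the solution of (12) at time $\ell$, and define

$$M_G\,\sigma=\big(Y_+,\ (1-\chi_A)u_+,\ V',\ wV'+(1-w-\chi_W)V+\chi_WY_+-u_+\big).\tag{13}$$

Write $(Y_k,u_k,V_k,V_{k+1})=M_G^k(1/\iota,0,0,1)$ for the *limit orbit*.

**Lemma 4.** *Consider a sequence of networks satisfying Assumption 1, with $n\to\infty$ and $m/N\to\ell\in(0,\infty]$. Suppose $w,a,\chi_W,\chi_A$ converge, and form (13) with their limits.*

*i) Fix $G>0$. If $\limsup_k|Y_k|^{1/k}>1$, then $\bar x^t$ is unbounded on (11) for all sufficiently late members of the sequence.*

*ii) Suppose $1$ is a simple eigenvalue of $M_0$, and $Y_k$ has a nonzero limit when $G=0$. Then there is $G_1>0$ such that all sufficiently late members have $\mathcal T\ge G_1m/G$ for every $0<G\le G_1$.*

*Proof.* See Appendix C. ∎

**Theorem 2 (Lower bound).** *Suppose Assumption 1 holds, $n\ge C$ and $m\ge Cn$. Consider the instances (11).*

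*i) If $\gamma\ge C/(nC_L)$, then R-FAST diverges for some $h\in(0,C_L]$.*

*ii) If $\kappa=nC_L/\tau\ge Cn$, then for every $\gamma>0$ there is $h\in[\tau/n,C_L]$ such that $\mathcal T\ge c\,m\kappa$.*

*Proof.* We first show that, for some $C_1=C_1(\delta)$, all networks with $n\ge C_1$ and $m\ge C_1n$ have the following property.

> **(P)** R-FAST diverges at some $G^\star\in[1,C_1]$, and $\mathcal T\ge m/(C_1G)$ whenever $0<G\le1/C_1$.

Otherwise, counterexamples for $C_1=1,2,\dots$ have a subsequence as in Lemma 4, with $\ell=\infty$. Its limit orbit satisfies

$$Y_{k+1}=V_k,\qquad V_{k+2}=wV_{k+1}+(1-w-G)V_k,\qquad (V_0,V_1)=(0,1).$$

At $G=4$, both characteristic roots have modulus $\sqrt{3+w}>1$. At $G=0$, the eigenvalues of $M_0$ are $1,w-1,0,0$, and $Y_k\to1/\iota$. Lemma 4 then gives (P) for all late members, a contradiction.

Part i) follows from (P) by choosing $h=G^\star/(N\alpha)$.

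For ii), we may assume $\mathcal T<\infty$ for all $h\in[\tau/n,C_L]$. We first exclude very large step sizes. By induction, every $x_j^t$ and $v_j^t$ is a polynomial in $h$ of degree at most $t$, and every $r_j^t$ and $z_j^t$ has degree at most $t+1$. For a fast node $i$, (2) and (4) then show that the coefficient of $h^t$ in $x_i^t$ is $-\gamma w(-\alpha w)^{t-1}$.

Pólya's inequality [19] states that a real polynomial of degree $t$ with leading coefficient $b$ has absolute value at most $1$ on a set of measure at most $4|b|^{-1/t}$. Since $x_i^t\to0$ pointwise on $[C_L/2,C_L]$, Fatou's lemma gives

$$C_L/2\le4/(\alpha w).$$

As $h$ varies, $G$ covers $[G_{\min},\kappa G_{\min}]$, where

$$G_{\min}=\frac{N\alpha C_L}{\kappa}\le\frac{8N}{w\kappa}\le1 .$$

This interval does not contain $G^\star$, so $\kappa G_{\min}<G^\star\le C_1$. Applying (P) at $G_{\min}$ yields $\mathcal T\ge m\kappa/C_1^2$. ∎

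**Remark 2.** With additive zero-mean gradient noise, the expected iterates on (11) follow the same recursion. By Jensen's inequality, Theorem 2 also bounds the root-mean-square error from below. Both the divergence at $G^\star$ and the slow mode occur in the mean of the fast nodes, so discarding the straggler's own iterate does not remove them.

### D. Quadratic Objectives: The Exact Threshold

Let $w=a=1/2$. For $0<\Gamma\le1/4$, define

$$B=\begin{pmatrix}1-\frac1{3N}-\Gamma&\frac1{2N}\\[2pt] \Gamma&1-\frac1{2N}\end{pmatrix},\qquad B^m=\begin{pmatrix}\mathsf a&\mathsf s\\ \mathsf e&\mathsf f\end{pmatrix},\qquad \begin{pmatrix}\mathsf b\\ \theta\end{pmatrix}=\frac1{3N}\sum_{j<m}B^j\begin{pmatrix}1\\0\end{pmatrix},$$

and

$$M=\begin{pmatrix}\mathsf a&\mathsf s/2&\mathsf b\\ \mathsf e&\mathsf f/2&\theta\\ 1/2&-3/4&1/2\end{pmatrix},\qquad \vartheta=\min\{1,m\Gamma\}.\tag{14}$$

**Lemma 5.** *Let $N\ge2$ and $m\le(3-\varepsilon)N$. Then $M$ has spectral radius less than $1-c\vartheta$. Moreover, whenever $1-c\vartheta\le|\zeta|\le1$ and $\sigma=(Y,U,V)\in\mathbb C^3$,*

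$$|V-Y|+|U|+\vartheta|Y|\le C\,|(\zeta I-M)\sigma|.$$

*Proof.* See Appendix D. ∎

**Theorem 3 (Sharp threshold).** *For every $\varepsilon\in(0,1)$ there are $c,C>0$ with the following properties. Suppose Assumption 1 holds with $w=a=1/2$ and $\omega\le c$.*

*i) Let $m\le(3-\varepsilon)n$. For all quadratic $f_i$ that satisfy Assumption 2 and have a $\tau$-strongly convex sum, every $\gamma\le c/(C_L\Lambda)$ gives $\mathcal T\le C\big(n/(\gamma\tau)+m\big)$.*

*ii) Let $m\ge(3+\varepsilon)n$. Then statements i) and ii) of Theorem 2 hold.*

*Proof of i).* A small $\omega$ forces $n$ to be large, so $m\le(3-\varepsilon/2)N$. Take $1-\lambda=c\min\{1/m,\gamma\tau/n\}$, and put $\epsilon_1=\sqrt\omega+\beta\Lambda$. Measure positions from $x^\star$, so that $\nabla F(Y)=HY$. Define

$$U_k=\tfrac43J_k,\qquad u^t=\tfrac12U_k+\tfrac23(P^t-P^{km})\quad(km\le t\le km+m),$$

where $u$ is defined separately for each period.

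Project onto an eigenvector of $H$ with eigenvalue $h$, and let $\Gamma=2\alpha h/(3N)$. By (6), (8), (9), (10) and Lemma 2, the vector $\sigma_k=(Y^{km},U_k,V_k)$ satisfies

$$\binom{Y^{t+1}}{u^{t+1}}=B\binom{Y^t}{u^t}+\frac{V_k}{3N}\binom10+q^t\quad(t\in I_k),\qquad \sigma_{k+1}=M\sigma_k+q'_{k+1}.\tag{15}$$

Here the errors $E_h=\|q\|+[q']$ obey $\big(\sum_hE_h^2\big)^{1/2}\lesssim\epsilon_1\mathcal D$, with the sum taken over an orthonormal eigenbasis.

Our choice of $\lambda$ puts the circle $|\zeta|=\lambda^m$ in the range of Lemma 5. Plancherel's identity and causality therefore give

$$\big[\,|V_k-Y^{km}|+|U_k|+\vartheta|Y^{km}|\,\big]\lesssim E_h.\tag{16}$$

The matrix $B$ is nonnegative with column sums at most one. Within a period, $(Y^t-V_k,u^t)$ evolves by $B$ with forcing $\Gamma V_k(-1,1)^\top+q^t$. Use this representation when $m\Gamma\le1$, and (15) directly when $m\Gamma>1$. In both cases,

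$$|Y^t-V_k|+|u^t|\le C\Big(|V_k-Y^{km}|+|U_k|+\vartheta|Y^{km}|+\sum_{t'\in I_k}|q^{t'}|\Big).$$

By (10) and (16), $(\|Y-V\|+\|u\|)/N\lesssim E_h$.

The first row of (15) now reads $Y^{t+1}=(1-\Gamma)Y^t$ plus a forcing of norm $\lesssim E_h$. Since $1-\lambda\le\Gamma/2$, this gives $\|\Gamma Y\|\lesssim E_h$. The increments of $u$ are $\frac23\Delta P$, so (15) also bounds the components of $\|\Delta Y\|$ and $\|\Delta P\|$ by $\lesssim E_h$.

Summing squares over the eigenbasis yields $\mathcal D\lesssim\epsilon_1\mathcal D$. For small $c$, the quantities $\mathcal D$ and $\|Y\|$ are therefore bounded uniformly in $K$. Lemma 2 and (6) give $|x_i^t-x^\star|=O(\lambda^t)$ for all $i$.

*Proof of ii).* It suffices to establish (P) for $\omega\le1/C_1$ and $m\ge(3+\varepsilon)n$. A sequence of counterexamples has a subsequence as in Lemma 4, with $\chi_W=\chi_A=1/2$ in the limit and $\ell\in(3,\infty]$. The case $\ell=\infty$ was handled in Theorem 2, so let $\ell<\infty$.

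At $G=0$, the map (13) multiplies $u$ by $e^{-\ell/2}/2$. On the subspace $u=0$ it is an irreducible aperiodic stochastic matrix. The initial vector is nonnegative and nonzero, so Lemma 4 ii) applies.

Now let $G\to\infty$. In the coordinates $(Y,\frac43u)$, the matrix of (12) has nonnegative off-diagonal entries and nonpositive column sums. Its solutions are thus bounded on $[0,\ell]$, uniformly in $G$. The first equation gives $Y(t)=O(e^{-2Gt/3}+1/G)$. Also,

$$\frac{d}{dt}\Big(\frac32Y+2u\Big)=\frac{V-Y}2 .$$

Hence $u(t)\to u(0)+\frac34Y(0)+\frac t4V$, locally uniformly on $(0,\ell]$. Variation of constants in the first equation then gives $GY_+\to u_++V/2$.

So $M_G$ converges as $G\to\infty$. In its limit, $Y_k=0$ for $k\ge1$, and $J_k=2u_k$ satisfies

$$J_{k+1}=\tfrac12J_k+\tfrac\ell4V_k,\qquad V_{k+1}=\tfrac12V_k-J_k\quad(k\ge1),\qquad V_1=1.$$

The eigenvalues $(1\pm\mathrm i\sqrt\ell)/2$ are nonreal and lie outside the unit disc. The output $GY_{k+1}$ tends to $J_{k+1}+V_k/2$, a nonzero real functional of $(J_k,V_k)$. Its generating function therefore has poles at both eigenvalues.

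These poles persist for a large fixed $G$, by the contour argument in Appendix C. Lemma 4 i) applies at this $G$. Thus (P) holds for all late members, a contradiction. ∎

### E. Spanning Trees: No Jump

Let $w_{11}=1$ and $w_{ii}=w_{i1}=1/2$ for $i>1$, with all other entries zero, and let $A=W^\top$. The two graphs are stars with the fast node $1$ as their common root, as permitted by [1, Assumption 2].

**Theorem 4 (Star topology).** *Suppose Assumption 2 holds and $F$ is $\tau$-strongly convex. There are absolute constants $c,C$ such that, for every $m\ge1$, the step size $\gamma=c/((n+m)C_L)$ gives*

$$\mathcal T\le C\big(\kappa(1+m/n)+m\big).$$

*Proof.* For a leaf $i$, let $E_i^t=C_L|x_i^t-x_1^t|+|z_i^t|/4$. If the leaf is active in round $t\ge1$, then

$$x_i^{t+1}=\tfrac12(x_i^t-\gamma z_i^t+x_1^t),\qquad |z_i^{t+1}|\le\tfrac12\big(|z_i^t|+C_L|\Delta x_i^{t+1}|\big).$$

For $\gamma C_L\le1/9$, these imply $E_i^{t+1}\le\frac34E_i^t+C_L|\Delta x_1^{t+1}|$. In an idle round, the same bound holds with $1$ in place of $\frac34$.

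Take $1-\lambda=c\min\{1/m,\gamma\tau\}$. Summing the geometric series gives $\|E_i\|\lesssim C_L\|\Delta x_1\|$ for a fast leaf and $\|E_n\|\lesssim mC_L\|\Delta x_1\|$ for the straggler.

By (3), the root satisfies $x_1^{t+1}=x_1^t-\gamma(\nabla F(x_1^t)+q^t)$, where for $t\ge1$

$$q^t=\sum_{i>1}\big(\nabla f_i(x_i^{t-1})-z_i^{t-1}-\nabla f_i(x_1^t)\big).$$

Hence $\|q\|\lesssim(n+m)C_L\gamma\,(\|\nabla F(x_1)\|+\|q\|)$, and Lemma 3 applies for small $c$. Thus $|x_1^t-x^\star|$ and all $E_i^t$ are $O(\lambda^t)$. ∎

**Remark 3.** Consider the complete graph with self-weights $1/2$ and equal link weights, large $n$, and quadratics with $\kappa\ge Cn$. With the best constant step size, the worst-case time constant is $O(\kappa)$ at $m\approx2.9n$ and $\Omega(n\kappa)$ at $m\approx3.1n$. At the latter value, keeping only the links of a star restores $O(\kappa)$.

## VI. Conclusion

On doubly stochastic expanders, R-FAST absorbs one straggler up to a slowdown of order $n$. Beyond that point, on ill-conditioned problems, no constant step size improves on waiting by more than a constant factor. This gives a quantitative reason to use the spanning-tree designs allowed in [1]. It does not conflict with the straggler experiment there, which uses a small directed ring and a mild slowdown.

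The exact constant $3$ is proved only for quadratics with self-weights $1/2$ and small link weights. Its counterpart for general smooth objectives remains open, as do the necessity of the factor $\Lambda$ and the behavior on poorly connected graphs.

## Appendix A: Proof of Lemma 1

A mean-zero vector on the fast nodes remains mean-zero when extended by zero. Hence $\|\tilde W\|_2\le(1-w)(1-\delta)$, and so $w+\|\tilde W\|_2\le1-\delta^2$. This gives the first bound.

On mean-zero vectors, $\tilde W$ agrees with $\hat W+\mathbf 1\mathbf w'^\top/N$. This matrix is nonnegative with column sums $1-w$. Therefore $|\pi_j|_1\le|\pi_0|_1\le2$.

For the third bound, let $b=\sum_j\pi_j$. It satisfies $(1-w)b=\tilde Wb+\Pi\mathbf w$. Extend it to $\hat b=(b,1)\in\mathbb R^n$. The fast part of $(I-W)\hat b$ is a multiple of $\mathbf 1$, hence orthogonal to $b$. Its last coordinate is $\chi_W$. Thus

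$$\chi_W=\hat b^\top(I-W)\hat b\ge(1-w)\delta\,\big(|\hat b|^2-1/n\big)\ge\delta^2(1-1/n).$$

It remains to control the negative parts of the $\nu_j$. Define $\hat\pi_j\ge0$ by the same recursion as $\pi_j$, with $\hat W$ and $\mathbf w$ in place of $\tilde W$ and $\Pi\mathbf w$. We have

$$|\pi_0-\hat\pi_0|\le N^{-1/2},\qquad |(\tilde W-\hat W)\pi_j|=|\nu_j|N^{-1/2},\qquad w+\|\hat W\|_2\le1.$$

Consequently $|\pi_j-\hat\pi_j|\le CN^{-1/2}$ for all $j$, and $\nu_j\ge-C\min\{N^{-1/2},\varrho^j\}$. It follows that

$$w+\sum_j|\nu_j|\le1-\chi_W+CN^{-1/2}\log n,$$

which proves the third bound for large $n$.

For $A$, repeat the argument with $A^\top$ in place of $W$, using the one-step recursion for $\pi'_j$. ∎

## Appendix B: Proof of Lemma 2

Write $s_+^t=s^{t+1}$, and set

$$\mathcal E=N^{-1/2}\|\Delta x\|+[\tilde x_+]+[x_n-Y],\qquad \mathcal D'=\mathcal D+\beta\Lambda\mathcal E.$$

Every estimate below bounds a signal in period $k$ by signals in periods at most $k$, so it holds at each finite horizon. Initial conditions enter through kernels that decay faster than $\lambda^j$. They affect only the additive constant in $\lesssim$.

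By (6), $\|d\|\lesssim\mathcal D$. Lemma 1 gives $|\pi_j|_1\le\min\{2,C\sqrt{N\omega}\varrho^j\}$. Together with the restriction on $\lambda$, it yields

$$\sum_j\lambda^{-j}|\pi_j|_1\le C\Lambda,\qquad \lambda^{-2m-3}\Big(w+\sum_j\lambda^{-j}|\nu_j|\Big)\le1-\frac{\delta^2}4.\tag{17}$$

The same bounds hold for $\pi_j',\nu_j',a$.

**Bounding the straggler's tracker.** By (4) and (8), for $k\ge1$ and $t\in I_k$,

$$y^t=aJ_k+(1-a)(P^t-P^{km-1})+\mathbf a'^\top(\tilde r^t-\tilde r^{km-1}),\tag{18}$$

$$J_{k+1}=y^{km+m-1}+\alpha\big(\nabla f_n(Z_{k+1})-\nabla f_n(Z_k)\big).\tag{19}$$

The last term of (19), assigned to period $k+1$, has $[\,\cdot\,]\lesssim\beta(\mathcal E+\mathcal D)$.

Unrolling (7) gives

$$\mathbf a'^\top\tilde r^t=\sum_j\nu_j'\eta^{t-1-j}+o^t,\qquad o^t=\alpha\sum_j\pi_j'^\top g^{t-j},\tag{20}$$

where $g^t$ is taken to be zero for $t\le0$. For $0\le l\le m$, smoothness gives

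$$|g_i^t-g_i^{t-l}|\le C_L\big(|\bar x^t-\bar x^{t-l}|+|\tilde x_i^t|+|\tilde x_i^{t-l}|\big).$$

Pair the first term with $|\pi_j'|_1$, and the other two with $|\pi_j'|$ by Cauchy–Schwarz. Then (10) and (17) give

$$\Big[\max_{0\le l\le m}|o^{\,\cdot}-o^{\,\cdot-l}|\Big]\lesssim\beta\Lambda\mathcal E.\tag{21}$$

Insert (18) and (20) into (19), and split $\eta=Q-P$. This yields

$$J_k=aJ_{k-1}+\sum_j\nu_j'J_{k-\lceil(j+2)/m\rceil}+\text{remainder}.$$

The remainder has $[\,\cdot\,]\lesssim\mathcal D'$ by (10) and (21). A delay of $l$ whole periods multiplies $[\,\cdot\,]$ by at most $\lambda^{-lm}$. Hence (17) gives $[J]\lesssim\mathcal D'$.

Now take differences in the second line of (7). Since $\|\Delta Q\|=\sqrt N[J]$, we obtain

$$N^{-1/2}\|\Delta\tilde r\|\lesssim[J]+\mathcal D+\beta\mathcal E\lesssim\mathcal D'.\tag{22}$$

**Bounding the straggler's model.** By (7),

$$\tilde v^{t+1}=\sum_j\pi_j\xi^{t-1-j}+R^t,\qquad \|R\|\lesssim\|\Delta\tilde r\|.\tag{23}$$

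By (8),

$$Z_k=wV_k+(1-w)X^{km-1}+\mathbf w'^\top\tilde v^{km-1},\qquad V_{k+1}=Z_k-J_k.\tag{24}$$

Put $\xi_k=\xi^{km}$. On $I_k$, the difference $\xi^t-\xi_k$ is a sum of at most $m$ values of $-d$. Equations (23) and (24) therefore give

$$\xi_{k+1}=w\xi_k+\sum_j\nu_j\,\xi_{k-\lceil(j+3)/m\rceil}+\text{remainder},$$

where the remainder has $[\,\cdot\,]\lesssim\|d\|+[J]+[R]\lesssim\mathcal D'$. By (17), $[\xi]\lesssim\mathcal D'$. Substitution into (23), (7) and (24) gives

$$[\tilde v_+]+[\tilde x_+]+[\phi]+[x_n-Y]\lesssim\mathcal D'.\tag{25}$$

**Closing the loop.** Inside a period, $\Delta\xi^t=-d^{t-1}$. At its start, $|\Delta\xi^{km}|\le|\xi^{km}|+|\xi^{km-1}|$. Thus $\|\Delta\xi\|\lesssim\sqrt N\mathcal D'$.

By (22) and (23), $\|\Delta\tilde v_+\|\lesssim\sqrt N\mathcal D'$. Since $x^t=v^{t+1}+\Delta r^t$ for $t\ge1$, also $\|\Delta x\|\lesssim\sqrt N\mathcal D'$.

Together with (25), this shows $\mathcal E\lesssim\mathcal D+\beta\Lambda\mathcal E$. Since $\beta\Lambda\le c$, we conclude that $\mathcal E,\mathcal D'\lesssim\mathcal D$.

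**The remaining bounds.** Equations (7) and (23) give

$$|\tilde x^{t+1}|_1\le|\tilde v^{t+1}|_1+|\tilde v^t|_1+2|\xi^t|,\qquad |\tilde v^{t+1}|_1\le\sum_j|\pi_j|_1|\xi^{t-1-j}|+\sqrt N|R^t|.$$

Using (6), (9), (10) and (17), we get

$$\|e\|\lesssim\beta\Big(\|d\|+\frac{\|\phi\|+\Lambda\|\xi\|+\|x_n-Y\|}{N}+\frac{\|R\|}{\sqrt N}\Big)\lesssim\beta\Lambda\mathcal D.$$

An interval of at most $m$ rounds contains at most one jump of $Q$, and $|\nu_j'|\le C\omega\varrho^j$. By (20) and (21), the last term of (18) therefore has $[\,\cdot\,]\lesssim(\omega+\beta\Lambda)\mathcal D$. In particular $[y]\lesssim\mathcal D$, which completes i).

Finally, since $N^{-1/2}\le C\sqrt\omega$,

$$[\mathbf w'^\top\tilde v]+[d]+[\Delta P]\lesssim\sqrt\omega\,\mathcal D.$$

The four bounds in ii) now follow from the definition of $\phi$, (18), (24) and (19), respectively. ∎

## Appendix C: Proof of Lemma 4

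We take $G$ either fixed and positive, or in a small complex disc around zero. In both cases (12) is uniformly exponentially stable. Constants in this appendix may depend on that choice.

**The map over one period.** Modulo adding a common constant to all $r_i$, the state at a time $t\in I_k$ consists of

$$\sigma=(Y^t,\ u^t=-\chi_A\eta^t,\ V_k,\ V_{k+1}),\qquad b^t=(d^t,\tilde v^t,\tilde v^{t+1},\tilde r^t).$$

On (11) we have $\alpha g=Gx/N$. Let $S$ be the largest norm of the state during a period, and let $S_0$ be its norm at the start. While the straggler is idle, (6) and (7) show that $(Y,u)$ changes by $O(S/N)$ per round, and that

$$b^{t+1}=B_0b^t+B_1(Y^t,u^t,V_k)+O(S/N).$$

The matrices $B_0,B_1$ are uniformly bounded. Moreover, $B_0$ is block triangular. Its diagonal blocks are $-(1-w)$, $aI+\tilde A$, and the companion matrix of the recursion for $\pi_j$. Thus $\|B_0^j\|_2\le C\varrho_1^j$ for some $\varrho_1<1$ independent of $n$.

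It follows that, $j$ rounds into the period,

$$\big|b^t-(I-B_0)^{-1}B_1(Y^t,u^t,V_k)\big|\le C(\varrho_1^jS_0+S/N).\tag{26}$$

At the equilibrium value in (26),

$$d=0,\qquad \phi=\chi_W(V_k-Y),\qquad \psi=-u.$$

So (6) is the Euler scheme for (12) with step $1/N$, up to an error $O(\varrho_1^jS_0/N+S/N^2)$ per round.

Exponential stability and variation of constants bound the accumulated error by $O((S_0+S)/N)$, uniformly in the length of the period. In particular, $S\le CS_0$ for large $n$.

At the end of the period, (8) gives $J_{k+1}=u_++o(S_0)$. The jump of $Q$ changes $u$ by $-\chi_AJ_{k+1}$, and the rest of (8) gives the last coordinate of (13). Hence the period map on $(\sigma,b)$ is

$$\mathcal P_G=\begin{pmatrix}M_G+O(\epsilon_n)&O(\epsilon_n)\\ O(1)&O(\epsilon_n)\end{pmatrix},\qquad \epsilon_n\to0 .$$

Replace $b$ by $\sqrt{\epsilon_n}\,b$. In these coordinates, $\mathcal P_G=M_G\oplus0+o(1)$ in operator norm. The initial state is $(1/\iota,0,0,1;0)+o(1)$. The functional that maps the state at time $km$ to $\bar x^{(k+1)m}$ converges in norm to the functional $Y_+$.

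**Persistence of poles.** Consider the rational function

$$\Phi_{n,G}(\zeta)=\sum_{k\ge1}\bar x^{km}\zeta^{-k}.$$

By the resolvent identity, it converges to the rational function $\sum_{k\ge1}Y_k\zeta^{-k}$, uniformly on circles that avoid zero and the spectrum of $M_G$.

If the limit has a pole inside such a circle, then one of its contour integrals against $\zeta^j$, $j\ge0$, is nonzero. The same then holds for $\Phi_{n,G}$ when $n$ is large, so $\Phi_{n,G}$ also has a pole inside. A pole at $\zeta$ implies $\limsup_k|\bar x^{km}|^{1/k}\ge|\zeta|$. This proves i).

For ii), choose a circle around $1$ of radius at most $1/2$ that separates $1$ from the other eigenvalues of $M_0$. There is $G_0>0$ such that, for $|G|\le G_0$ and all large $n$, the matrix $\mathcal P_G$ has exactly one eigenvalue $\zeta_n(G)$ inside this circle. It is simple and analytic in $G$. For small $G_0$ it is a pole of $\Phi_{n,G}$, because the limiting residue at $G=0$ is nonzero.

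At $G=0$, the consensus state is an exact fixed point, so $\zeta_n(0)=1$. The Schwarz lemma gives

$$|\zeta_n(G)-1|\le\frac{|G|}{2G_0}.$$

Thus $|\zeta_n(G)|\ge e^{-G/G_0}$ for $0<G\le G_0$, and $\mathcal T\ge G_0m/G$. ∎

## Appendix D: Proof of Lemma 5

**Constraints on the entries.** The matrix $B$ is nonnegative and has positive determinant. It satisfies

$$\mathbf 1^\top(I-B)=\tfrac1{3N}(1,0),\qquad (I-B)\binom01=\tfrac1{2N}\binom{-1}{1}.$$

The first identity gives $\mathsf a+\mathsf e+\mathsf b=1$. Evaluating $\mathbf 1^\top B^m(I-B)(0,1)^\top$ with each identity gives $\mathsf s+\mathsf f-\mathsf a-\mathsf e=2\mathsf s/3$. We also have

$$\mathsf s+\mathsf f\le1,\qquad \mathsf a+\mathsf e\ge\big(1-\tfrac1{3N}\big)^{3N}\ge\tfrac13,\qquad \mathsf b+\theta\le\tfrac m{3N}.$$

Finally, $\mathsf e,\theta\le\vartheta$, and

$$\mathsf e\ge\big(1-\tfrac1{2N}\big)^m\,\Gamma\sum_{j<m}\big(1-\tfrac1{3N}-\Gamma\big)^j\ge c\vartheta .$$

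Thus the six nonnegative entries lie in the compact set $\mathcal K$ defined by

$$\begin{gathered}
\mathsf a+\mathsf e+\mathsf b=1,\qquad \mathsf f=1-\mathsf b-\mathsf s/3,\qquad \mathsf s\le3\mathsf b/2,\qquad \mathsf a\mathsf f\ge\mathsf s\mathsf e,\\
\mathsf b\le2/3,\qquad \mathsf b+\theta\le1-\varepsilon/3,\qquad \theta\le C\mathsf e .
\end{gathered}$$

**Stability on $\mathcal K$ when $\mathsf e>0$.** If $\mathsf b=0$, the eigenvalues of $M$ are $1-\mathsf e$ and $(1\pm\mathrm i\sqrt{3\theta})/2$. They lie in the open unit disc.

Let $\mathsf b>0$. Write $\det(\zeta I-M)=\zeta^3-t_1\zeta^2+t_2\zeta-t_3$ and $\mathsf d=\mathsf a\mathsf f-\mathsf s\mathsf e\ge0$. Then

$$t_1=\mathsf a+\frac{\mathsf f+1}2,\qquad t_2=\frac{\mathsf d+\mathsf a-\mathsf b}2+\frac{\mathsf f+3\theta}4,\qquad t_3=\frac{\mathsf d+(\mathsf s+3\mathsf a)\theta-\mathsf b(\mathsf f+3\mathsf e)}4 .$$

By Jury's test [18], all roots lie in the open unit disc if and only if

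$$1-t_1+t_2-t_3>0,\quad 1+t_1+t_2+t_3>0,\quad |t_3|<1,\quad 1-t_2+t_3(t_1-t_3)>0.$$

The first quantity equals

$$\det(I-M)=\mathsf e\,\frac{2-\mathsf f+3\theta}4+(\mathsf e+\theta)\frac{3\mathsf b-\mathsf s}4\ge\frac{\mathsf e}4.\tag{27}$$

Next, $-\mathsf b\le t_3\le\mathsf a+3\mathsf b/8<1$, which gives the third condition. The second quantity is then at least $\frac32-\frac32\mathsf b>0$.

Direct expansion writes the fourth quantity as $\Sigma-\mu_1\mu_2$, where

$$4\Sigma=3(1-\theta)+(1-\mathsf f)+2\mathsf b+2\mathsf s\mathsf e,\qquad \mu_1=\mathsf a-t_3,\qquad \mu_2=\frac{1+\mathsf f}2-t_3 .$$

Using $\mathsf b\le1-\theta$, $\mathsf a+\mathsf e=1-\mathsf b$ and $\mathsf f\le1-\mathsf b$, we get

$$\begin{aligned}
4\mu_1&=3\mathsf a(1-\theta)+3\mathsf b\mathsf e+\mathsf a(1-\mathsf f)+\mathsf b\mathsf f+\mathsf s\mathsf e-\mathsf s\theta\\
&\le(1-\mathsf b)\big(3(1-\theta)+(1-\mathsf f)+\mathsf b\big)+\mathsf s\mathsf e\\
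&\le4(1-\mathsf b)\Sigma .
\end{aligned}$$

The last step uses $(1-\mathsf b)\mathsf b\ge\frac23\mathsf s\mathsf e$ and $1-\mathsf b\ge\frac13$.

Also $\mu_1\ge-\mathsf s/4\ge-3\mathsf b/8$ and $-\frac12\le\mu_2\le1+\mathsf b$. Since $\Sigma\ge\mathsf b/2$, it follows that

$$\mu_1\mu_2\le\max\{(1-\mathsf b^2)\Sigma,\ 3\mathsf b/16\}<\Sigma .$$

This proves stability.

**Uniformity.** At $\mathsf e=0$ we have $\theta=0$, and the eigenvalues are $1$, $\mathsf f/2$ and $1/2-\mathsf b$. For small $\mathsf e$, two eigenvalues therefore have modulus at most $3/4$. The third is real and close to $1$, and by (27) it is at most $1-\mathsf e/16$. On the rest of $\mathcal K$, compactness bounds the spectral radius away from $1$.

Since $\mathsf e\ge c\vartheta$, this proves the bound on the spectral radius. It also gives

$$|\det(\zeta I-M)|\ge c\,(|\zeta-1|+\vartheta)\qquad\text{for }1-c\vartheta\le|\zeta|\le1 .$$

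Let $q=(\zeta I-M)\sigma$. By Cramer's rule, $(|\zeta-1|+\vartheta)|\sigma|\le C|q|$. Hence $\vartheta|\sigma|\le C|q|$ and $|(I-M)\sigma|\le C|q|$. The last two coordinates of $(I-M)\sigma$ are

$$(1-\mathsf f/2)U-\mathsf eY-\theta V,\qquad \tfrac12(V-Y)+\tfrac34U .$$

Since $\mathsf e,\theta\le\vartheta$, the first gives $|U|\le C|q|$. The second then gives $|V-Y|\le C|q|$. ∎
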